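# EXACT SOLUTION OF RANDOM ASSIGNMENT PROBLEMS IN POLYLOGARITHMIC PARALLEL TIME AND LINEAR WORK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized parallel algorithm for the $n\times n$ assignment problem with independent, identically distributed exponential or uniform costs. With probability tending to one, it finds an exactly optimal assignment. On a shared memory machine with unit cost real arithmetic, it takes polylogarithmic time and $O(n^2)$ operations, which is linear in the input size. After one scan of the matrix, only $n\log^{O(1)}n$ operations are needed. The analysis rests on a property of outdated information in these random problems. With high probability, the shortest augmenting path forest computed when $k$ persons are unassigned contains all but $O(k\log^3 n)$ pairs of every later assignment of the Hungarian method, in any order of augmentation. We prove this property for exponential costs and treat other distributions by reduction.

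## 1. INTRODUCTION

The Hungarian method [Kuh55] assigns $n$ persons to $n$ objects by successive shortest path augmentations. Balas, Miller, Pekny, and Toth [BMP89] showed that disjoint paths can be used simultaneously. Bertsekas and Castañon [BeC89] showed that the paths may even be computed from outdated prices and assignments. Their proof is based on *ceiling prices*, which are obtained by adding to each price the distance to the unassigned objects. Their experiments on random problems gave speedups of about two at best, partly because the last augmentations are few and long. This leaves the question of how much parallelism the exact solution of a random problem admits.

Determinant methods achieve polylogarithmic time for polynomially bounded integer costs [KUW86], [MVV87], but use far more than $n^2$ operations. For the same costs, almost linear sequential time is possible [CKL25], and a parallel interior point method takes time $\sqrt n$ with $n^2$ operations, up to logarithmic factors [BGJ25]. For random costs, the value of the optimum is well understood [Ald01], and a bounded number of belief propagation rounds gives a nearly optimal assignment [SaS09]. We know of no earlier exact method for random problems that combines polylogarithmic time with $n^2\log^{O(1)}n$ operations.

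In this paper we obtain polylogarithmic time with $O(n^2)$ operations, with probability $1-o(1)$. The costs are independent and have a fixed distribution on $[0,\infty]$ whose density near zero is $a+O(x)$, for a known $a>0$. The time on $P$ processors is thus $O(n^2/P)$ for all $P$ up to $n^2/\log^{O(1)}n$. The algorithm is synchronous, and the exponent of the logarithm is large. We make no claim about practical speed, worst case costs, or integer costs from a small range.

The main new fact is that an outdated shortest path forest remains almost sufficient. If $k$ persons are unassigned, the remaining augmenting paths may be long, but with exponential costs their net effect uses only $O(k\log^3n)$ pairs outside the forest. Paths inside a forest can be traversed quickly in parallel. We use this to compute a new forest for which $k$ is halved, and repeat.

Several ingredients are known. The description of dual feasible trees by their degrees is due to Balinski [Bal85]; see also [Pos09]. Conditioning on an optimal basis goes back to [DFM86], and a volume preserving change from costs to tree prices is used by Mordant [Mor26]. Bounding prices by graph expansion is as in [FrS07]. Our cost scaling descends from [GaT89], and the idea of allowing errors only on selected edges appears in [LaR19]. We also use multiplicative weights [AHK12], heavy paths [SlT83], and parallel flow rounding [Coh95]. The comparison of two different bases in Lemma 7, and the repeated improvement of the forest, are the contributions of this paper.

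Section 2 describes the algorithm. Section 3 shows that a stage succeeds if its forest is accurate. Section 4 proves that the forests are accurate in random problems, and Section 5 combines the two results.

## 2. THE PARALLEL ALGORITHM

Each pair, or *edge*, $(i,j)$ of a person and an object has a cost $c_{ij}$. An *assignment* $S$ is a set of disjoint edges. Its cost is $c(S)$ and its *deficiency* is $\operatorname{def}(S)=n-|S|$. We seek an assignment of minimum cost among the *complete* ones, those of deficiency zero.

A *price vector* $y$ has a component for each person and each object. It is *feasible* on a set of edges if

$$y_i-y_j\le c_{ij}$$

on that set. If no set is named, all edges are meant. An edge with equality is *tight*. An assignment satisfies *complementary slackness* (CS) if its edges are tight for some feasible $y$. By duality, this holds exactly when it is cheapest among the assignments covering the same nodes. Here and below, prices that are feasible on the edges among some nodes are extended to the other nodes by giving persons very low prices and objects very high prices.

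We use a concurrent read, exclusive write parallel random access machine, with real arithmetic and random sampling at unit cost. *Work* is the total number of operations. A computation is *fast* if it takes time $\log^{O(1)}n$ and work $n\log^{O(1)}n$. Sorting, list ranking, and the usual computations on forests of size $n\log^{O(1)}n$ are fast [JaJ92].

Until Section 5, the costs are independent exponential variables with mean one. Logarithms are natural, $n$ is sufficiently large, and

$$\tau=\frac{30\log n}{n},\qquad \theta=20\,\tau\log n,\qquad L=\log^6n,\qquad h=\lceil L\log^5n\rceil,\qquad \eta=n^{-10}.$$

The algorithm first extracts the graph $G$ of edges with cost at most $\theta$. It then works on an edge set $E$, initially $G$.

### Stages and Phases

A *stage* starts with a forest $F\subset E$, an integer $K\ge1$, and an assignment contained in $F$ with deficiency at most $K$. Initially $F$ is empty and $K=n$. The assignment is extended arbitrarily to a complete assignment $S$, whose edges are added to $E$. Edges of $F$ are called *internal*, and the other edges of $E$ are *external*. We write $e(N)$ for the number of external edges in an assignment $N$.

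The *residual graph* of $N$ has a forward arc $(i,j)$ for each edge of $E$ and a backward arc $(j,i)$ for each edge of $N$. For $\lambda>0$, the *$\lambda$-lengths* of the arcs are as follows.

| | forward | backward |
|---|---|---|
| internal | $c_{ij}$ | $-c_{ij}$ |
| external | $c_{ij}+2\lambda$ | $-c_{ij}-\lambda$ |

The *reduced* $\lambda$-length of a path from $v$ to $w$ is its $\lambda$-length plus $y_w-y_v$. The pair $(N,y)$ satisfies *$\lambda$-CS* if all arcs have nonnegative reduced $\lambda$-length.

The stage maintains $S$, a price vector $y$, and a set $R$ of nodes called *roots*. At its start, $y$ makes all edges of $F$ tight and vanishes at one node of each component, and $R$ consists of one object. The stage executes *phases* with $\lambda=n^2,n^2/2,n^2/4,\ldots$, ending with the first phase for which $2\lambda\le\eta$. Each phase consists of a reassignment operation followed by a ceiling operation.

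Both operations use shortcuts in $F$. Decompose $F$ into heavy paths, and on each heavy path take all dyadic intervals of edges. Each edge lies in $O(\log n)$ intervals, and each path of $F$ is a concatenation of $O(\log^2n)$ intervals. A *link* of $N$ is either an external residual arc, or an interval traversed in a direction that makes it a residual path. Let $\rho=O(\log n)$ bound the number of links through one arc. A link is *bounded* if it contains a backward arc. Every other link is a single forward arc.

### The Reassignment Operation

Using the prices at the start of the phase, put

$$r_{ij}=c_{ij}+y_j-y_i+\begin{cases}0&\text{if }(i,j)\text{ is internal},\\ 3\lambda/2&\text{if }(i,j)\text{ is external}.\end{cases}\tag{1}$$

For a vector $x$ indexed by $E$, and in particular for the incidence vector of an assignment, let

$$\Phi(x)=\sum r_{ij}x_{ij}+h\lambda\Big(n-\sum x_{ij}\Big).$$

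Set $B=2h\lambda$, $\epsilon=\lambda/\log^3n$, and $g=\epsilon K/h$. Starting from $N=S$, we repeat the following test.

The weight $w_a$ of a link $a$ is the sum of $r$ over its forward arcs minus the sum over its backward arcs. Ignore the links with $w_a>3B$, and for the others put $\bar w_a=\max\{w_a,-3B\}$. Consider price changes $\Delta_v\in[-B,B]$ and tolls $z_a\in[0,5B]$, where $z_a=0$ unless $a$ is bounded. For a link $a$ from $v$ to $v'$, define

$$\gamma_a=-(\bar w_a+\Delta_{v'}-\Delta_v+z_a).$$

For a nonnegative flow $f$ on the links, let

$$V(f)=\min_{\Delta,z}\sum_a(z_a+f_a\gamma_a)
=-\sum_a f_a\bar w_a-B\|\operatorname{div}f\|_1-5B\sum_{a\text{ bounded}}(f_a-1)^+.\tag{2}$$

Here $\operatorname{div}f$ is the vector of outflows minus inflows. The minimization separates by coordinates.

For $t=1,\ldots,Q$, choose $f^t\ge0$ with $\sum_af^t_a\le K$ by multiplicative weights, and let $(\Delta^t,z^t)$ attain the minimum in Eq. (2), giving $\gamma^t$. There is one expert for each link, with gain $\gamma^t_a\in[-10B,10B]$, and one expert with gain zero. The standard guarantee [AHK12] is

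$$\frac1Q\sum_t\sum_af_a^t\gamma_a^t\ \ge\ K\max\{0,\max_a\bar\gamma_a\}-O\Big(KB\sqrt{\log n/Q}\Big),\tag{3}$$

where $\bar\gamma,\bar\Delta,\bar z$ denote averages over $t$. Since $KB/g=2h^2\log^3n$, a polylogarithmic $Q$ makes the error term at most $g$. There are two cases.

(a) Some $V(f^t)\ge g$. Then $f^t$ is converted into an assignment with smaller $\Phi$, as described in the proof of Lemma 3. It replaces $N$, and the test is repeated.

(b) All $V(f^t)<g$. Then, for each link with $\bar z_a>\epsilon$, we remove from $N$ one edge that the link traverses backward. The operation returns the resulting assignment $\hat S$ and the prices $\hat y=y+\bar\Delta$.

### The Ceiling Operation

Add to $R$ the nodes unassigned under $\hat S$. Mark each external edge of $S\cup\hat S$ independently with probability $5\log n/h$, and add the ends of the marked edges to $R$. The new prices are

$$y_v=\min\big\{\hat y_w+\text{$\lambda$-length of }P\ \big|\ w\in R,\ P\text{ a residual path of }\hat S\text{ from }v\text{ to }w\big\}.\tag{4}$$

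They are computed by $O(h\log^2n)$ Bellman-Ford rounds on the links.

Call a root $w$ *terminal* if $y_w=\hat y_w$. Every nonterminal node selects an outgoing arc of reduced $\lambda$-length zero. A person selects the arc to its own object only if it has no other choice. We will see that the selected arcs form a forest, the *ceiling forest*, directed toward the terminal roots.

The *depth* of a node is the number of external arcs on its path in this forest. A node $v$ is a *cut node* if its selected arc is external, its depth is a multiple of $h$, and it has a descendant whose depth is larger by $h-1$. Add all cut nodes to $R$ and set $S=\hat S$. This ends the phase.

If $K\le\log^3n$, the algorithm returns $S$ at the end of the stage. Otherwise, the next stage starts with the edges $F^+$ of the last ceiling forest, the integer $K^+=|R|$, and the assignment $S\cap F^+$. The algorithm reports failure if a step is undefined or exceeds the resource bounds proved below.

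## 3. VALIDITY OF A STAGE

We begin with some elementary properties of the costs. Let $G_0\subset G$ consist of the edges with cost at most $\tau$.

**Lemma 1:** With probability $1-O(1/n)$ the following hold.

(a) All costs are at most $3\log n$, and all degrees in $G$ are $O(\log^2n)$.

(b) Each set $A$ of persons, or of objects, has at least $\min\{2|A|,0.8n\}$ neighbors in $G_0$.

(c) No cycle has alternating cost sum zero, and the two cheapest complete assignments differ in cost by more than $n^{-3}$.

**Proof:** Part (a) follows from union and Chernoff bounds. In (b) it suffices to consider $|A|=a\le\lceil0.4n\rceil$. The probability of a violation of size $a$ is at most $2n^{3a}e^{-0.2\tau an}=2n^{-3a}$.

The first statement of (c) holds almost surely. For the second, fix all costs except $c_{ij}$. The best complete assignments with and without $(i,j)$ are within $n^{-3}$ only if $c_{ij}$ lies in an interval of length $2n^{-3}$. Sum over the $n^2$ edges. **Q.E.D.**

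For the rest of this section, fix costs satisfying Lemma 1, and assume that $E$ has maximum degree $O(\log^2n)$.

We call $F$ *$K$-accurate* if

$$|N\setminus F|\le L\big(K+\operatorname{def}(N)\big)\tag{5}$$

for every assignment $N$ whose edges are tight for some prices feasible on $G$. We assume in this section that $F$ is $K$-accurate. For an assignment $N\subset E$, let $N^\circ$ be a cheapest assignment in $E$ covering the same nodes. By duality and $G\subset E$, Eq. (5) applies to $N^\circ$.

**Lemma 2:** If $(N,y)$ satisfies $\lambda$-CS, then $e(N)\le2L(K+\operatorname{def}(N))$.

**Proof:** The sum of $y_i-y_j$ is the same over $N$ and over $N^\circ$. By $\lambda$-CS, it is at least $c(N)+\lambda e(N)$ and at most $c(N^\circ)+2\lambda e(N^\circ)$. Hence $e(N)\le2e(N^\circ)$. **Q.E.D.**

With $r$ as in Eq. (1), call an edge *cheap* if it is internal with $r_{ij}=0$, or external with $r_{ij}\le3\lambda$. The following conditions will hold at the start of every phase.

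(I1) We have $r_{ij}\ge0$ on internal edges and $r_{ij}\ge-3\lambda$ on external edges.

(I2) All edges of $S$ are cheap, $e(S)\le4LK$, and $\operatorname{def}(S)\le K/\log^3n$.

(I3) The unassigned nodes belong to $R$. Every node has a residual path to $R$ whose edges are cheap and include at most $2h$ external edges.

**Lemma 3:** Under (I1) and (I2), the reassignment operation is fast, and:

(a) $\operatorname{def}(\hat S)\le\operatorname{def}(S)+O(K/\log^5n)$ and $e(\hat S)=O(LK\log^2n)$.

(b) With respect to $(\hat S,\hat y)$, each external arc has reduced $\lambda$-length at least $3\lambda/8$. Each simple residual path of internal arcs has reduced $\lambda$-length at least $-\lambda/8$.

**Proof:** We first describe the conversion in case (a). Suppose $V(f)\ge g$. Truncate $f_a$ at one on the bounded links. This does not decrease $V$, since each unit removed loses at most $3B+2B$ in the first two terms of Eq. (2) and gains $5B$ in the third.

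Let $\chi_a$ be $+1$ on the forward edges of $a$ and $-1$ on its backward edges, and put

$$x=\mathbf 1_N+\rho^{-1}\sum_af_a\chi_a,\qquad \omega=\rho^{-1}\|\operatorname{div}f\|_1 .$$

Then $x\ge0$. Its node sums $x(v)$ differ from those of $N$ by $\omega$ in total, and its total mass differs from $|N|$ by at most $\omega/2$. Divide $x_{ij}$ by $\max\{1,x(i),x(j)\}$. This removes mass at most $\omega$ and leaves a vector $x'$ with node sums at most one. Since $r\ge-3\lambda$,

$$\Phi(x')\le\Phi(N)+\rho^{-1}\sum_af_aw_a+(1.5h+3)\lambda\omega\le\Phi(N)-g/\rho.$$

Set to zero the components with $r_{ij}>h\lambda$. Round the others down to multiples of $2^{-b}$, where $b=\lceil3\log_2n\rceil$. This increases $\Phi$ by at most $2h\lambda|E|n^{-3}\le g/(2\rho)$.

Now remove the last binary digit as follows. Partition the edges with last digit one into trails, so that a node is an end of one open trail if its degree is odd, and of none otherwise. Closed trails have even length. On each trail add and subtract $2^{-b}$ alternately, choosing the sign that does not increase $\Phi$. A node sum changes only if it is an odd multiple of $2^{-b}$, so it stays at most one. Repeating this for all $b$ digits gives an assignment. The conversion is fast, and it decreases $\Phi$ by at least $g/(2\rho)$.

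Next we bound the number of conversions. If $N$ has deficiency $t$, then

$$r(N)\ge r(N^\circ)+1.5\lambda\big(e(N)-e(N^\circ)\big)\ge1.5\lambda e(N)-4.5\lambda L(K+t).$$

Thus every $N$ generated satisfies

$$1.5\,e(N)+(h-4.5L)\,t-4.5LK\ \le\ \Phi(N)/\lambda\ \le\ \Phi(S)/\lambda\ \le\ 12LK+h\operatorname{def}(S).\tag{6}$$

The total decrease of $\Phi$ is therefore $O(\lambda LK\log^2n)$, so the number of conversions is polylogarithmic. Eq. (6) also gives $t\le\operatorname{def}(S)+O(LK/h)$ and $e(N)=O(LK\log^2n)$.

In the last test, Eqs. (2) and (3) yield

$$\sum_a\bar z_a+K\max\{0,\max_a\bar\gamma_a\}\le2g.$$

Hence at most $2K/h$ edges are removed, which proves (a). We also have $\bar\gamma_a\le\epsilon$ for all $a$.

Let $a$ be a link of $\hat S$ from $v$ to $v'$. We claim that

$$w_a+\bar\Delta_{v'}-\bar\Delta_v\ge-2\epsilon.$$

This is clear if $w_a>3B$. Otherwise $\bar z_a\le\epsilon$, because the link survived, and so the inequality holds with $\bar w_a$ in place of $w_a$. It then forces $\bar w_a>-3B$, so $\bar w_a=w_a$, proving the claim.

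The left side of the claim is the reduced $\lambda$-length of an internal link, and is $\lambda/2$ less than that of an external arc. Since $O(\log^2n)\epsilon\le\lambda/8$, part (b) follows. **Q.E.D.**

**Lemma 4:** Under (I1)–(I3), the following hold with probability $1-O(n^{-4})$ over the marks. The ceiling operation is well defined and fast, it produces a pair satisfying $\lambda$-CS, and it adds $O(K/\log^2n+\log n)$ roots. Each node reaches $R$ along the ceiling forest using at most $2h$ external arcs.

**Proof:** By Lemma 3(b), a simple path with $q$ external arcs has reduced $\lambda$-length at least

$$q\lambda/4-\lambda/8\tag{7}$$

with respect to $\hat y$. Similarly, a simple cycle containing an external arc has positive length. The only other simple cycles consist of the two arcs of an assigned internal edge, and have length zero.

Fix a node and follow its path from (I3). Suppose the path needs a backward arc $(j,i)$ with $(i,j)\in S\setminus\hat S$. From $j$, follow instead the component of $S\triangle\hat S$, using edges of $\hat S$ backward and edges of $S$ forward. We reach either $i$, where we resume, or a node unassigned under $S$ or $\hat S$, which is a root. Erase the cycles of the resulting walk.

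This path does not depend on the marks. If it contains $h$ external edges of $S\triangle\hat S$, then one of the first $h$ is marked, except with probability $n^{-5}$. Stopped at its first root, the path therefore has at most $3h$ external arcs.

All its forward arcs are cheap. By this fact and (I1), with respect to the old prices its internal arcs have reduced $\lambda$-length at most zero, and its external arcs at most $3.5\lambda$. With respect to $\hat y$, its reduced length is thus at most $10.5h\lambda+2B=14.5h\lambda$. By Eq. (7), the minimum in Eq. (4) is attained by a simple path with at most $60h$ external arcs, and hence with $O(h\log^2n)$ links. A union bound over the nodes shows that the Bellman-Ford rounds compute Eq. (4). The triangle inequality gives $\lambda$-CS.

Each nonterminal node has an outgoing arc of reduced length zero. If a person's only such arc leads to its own object, then its simple minimizing path ends at that object, which must be terminal. The selected arcs therefore contain no cycle of two arcs. All other cycles have positive length, so the selected arcs form a forest. By the definition of cut nodes, each node reaches a cut node or a terminal root within $2h$ external arcs.

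Suppose there are $t$ cut nodes. For each one, take a forest path ending there with $h-1$ external arcs. These paths are disjoint: cut nodes of equal depth have disjoint subtrees, and those of different depths give disjoint ranges of depth. Trim each path to begin and end with a backward arc, and exchange assigned and unassigned edges along it. The resulting assignment $N$ has deficiency $\operatorname{def}(\hat S)+t\le K+t$ and satisfies $\lambda$-CS with the same prices. By Lemma 2,

$$t(h-3)\le e(N)+e(\hat S)\le8LK+2Lt.$$

Hence $t=O(LK/h)$.

Finally, Lemma 3(a) bounds the number of unassigned nodes. It also shows that the expected number of marks is $O(K/\log^2n)$, and a Chernoff bound completes the count. **Q.E.D.**

**Proposition 1:** Suppose the costs satisfy Lemma 1, $E$ has maximum degree $O(\log^2n)$, and $F$ is $K$-accurate. With probability $1-O(n^{-3})$ the stage is fast, and at its end:

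(a) $(S,y)$ satisfies $\lambda$-CS with $2\lambda\le\eta$, and $\operatorname{def}(S)=O(K/\log^4n)$.

(b) $K^+=O(K/\log n+\log^2n)$.

(c) We have $y_i-y_j\le c_{ij}+\eta$ on $G$ and $|y_i-y_j-c_{ij}|\le\eta$ on $F^+$. At most $K^+$ persons have degree less than two in $F^+$, and $\operatorname{def}(S\cap F^+)\le K^+$.

**Proof:** In the first phase, $\lambda=n^2$ and all prices are $O(n\log n)$. Thus all edges of $E$ are cheap, and (I1) and (I2) hold. Since $S$ is complete, Lemma 1(b) shows that each node reaches $0.8n$ persons within $O(\log n)$ arcs, and is reached from $0.8n$ persons within $O(\log n)$ arcs. The residual graph therefore has diameter $O(\log n)$, which gives (I3).

Suppose a phase with parameter $2\lambda$ has succeeded, and consider Eq. (1) with parameter $\lambda$. By $2\lambda$-CS, external edges have $r\ge-2.5\lambda$ and internal edges have $r\ge0$. On $S$ and on the ceiling forest, external edges have $r\le-0.5\lambda$ and internal edges have $r=0$. There are $O(\log n)$ phases, so Lemma 3(a) keeps the deficiency at $O(K/\log^4n)$. Together with Lemmas 2 and 4, this proves (I1)–(I3) by induction. It also proves (a), (b), and the price inequalities in (c).

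Each object outside $R$ is assigned and selects its backward arc. If a person and its object are both outside $R$, the person also selects an arc to a different object. This gives the two counts in (c). **Q.E.D.**

## 4. ACCURACY OF OUTDATED FORESTS

The forests generated by the algorithm depend on the costs in a complicated way. We therefore prove accuracy simultaneously for all forests of the kind described in Proposition 1(c). The first lemma shows that most prices are close together.

**Lemma 5:** Assume Lemma 1(b). Let $N$ have deficiency $t$, and suppose $y_i-y_j\le2\tau$ on $G_0$ and $y_i-y_j\ge-\tau$ on $N$. Then some interval of length $\theta$ contains the prices of both ends of all but at most $10t$ edges of $N$.

**Proof:** We may assume $t\le n/10$. Let $a(\xi)$ be the number of assigned persons with price at least $\xi$. Their neighbors in $G_0$ have price at least $\xi-2\tau$, and the persons assigned to those neighbors have price at least $\xi-3\tau$. Hence, if $a(\xi)>2t$,

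$$a(\xi-3\tau)\ge\min\{2a(\xi),0.8n\}-t\ge\min\{1.5a(\xi),0.7n\}.$$

Let $\xi_1$ be the $(2t+1)$st largest price of an assigned person. By iteration, at least $0.7n$ persons have price at least $\xi_1-8\tau\log n$. Similarly, if $\xi_0$ is the $(2t+1)$st smallest price of an assigned object, at least $0.7n$ objects have price at most $\xi_0+8\tau\log n$. An edge of $G_0$ joins these two sets, so $\xi_1-\xi_0\le16\tau\log n+2\tau$. All but $4t$ edges of $N$ have both prices in $[\xi_0-\tau,\xi_1+\tau]$. **Q.E.D.**

A *basis* is a spanning tree of the complete bipartite graph whose edges are tight for some feasible prices. These prices are unique up to a common constant. Any forest that is tight for feasible prices extends to a basis: shift the prices of one component until an edge leaving it becomes tight, add that edge, and repeat.

The *person signature* of a spanning tree is the vector of degrees of the persons. The *object signature* is defined likewise. A signature has $n$ positive integer entries with sum $2n-1$. We say that it has *order $k$* if at most $k$ entries equal one. The total excess of its entries over two is then at most $k-1$, so there are at most $(n+1)^{2k}$ signatures of order $k$.

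The next lemma is Balinski's correspondence [Bal85]. We include a proof because we need the flow it constructs.

**Lemma 6:** Given a signature $d$, consider the transportation problem in which person $i$ supplies $d_i-1+1/n$ and each object demands one.

(a) Every spanning tree with person signature $d$ carries a feasible flow that is at least $1/n$ on each of its edges.

(b) If no cycle has alternating cost sum zero, there is exactly one basis with person signature $d$. The same holds for object signatures.

**Proof:** (a) Delete a tree edge $(i,j)$, and suppose the component of $i$ has $p$ persons and $q$ objects. Counting its edges gives $\sum(d_{i'}-1)=q$, where the sum is over its persons. The flow on $(i,j)$ is therefore $p/n$.

(b) By (a), a basis with signature $d$ is the support of an optimal flow. Two such bases are thus tight for the same optimal prices. A tight cycle would have alternating sum zero, so they coincide.

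For existence, take an optimal extreme flow. Its support is a spanning tree, because no nonempty proper subset of the persons has integer supply. The flow on a tree edge $(i,j)$ lies in $(0,1]$ and is congruent to $p/n$ modulo one, with $p$ as above. It therefore equals $p/n$. Summing over the edges at $i$ gives $\deg(i)-(n-1)/n$, so $\deg(i)=d_i$. The statement for objects is symmetric. **Q.E.D.**

We now compare two bases. Fix signatures $d',d$ of order $k$ and an object $o$. Let $T'$ be the basis with *person* signature $d'$, and let $T$ be the basis with *object* signature $d$. Let $y'$ and $y$ be their prices, normalized to vanish at $o$. Root $T$ at $o$, so that each person has a parent object.

Let $J_0$ be the set of objects $j\ne o$ with $d_j=2$. Each of them has exactly one child, and $|J_0|\ge n-2k$. For a fixed real $\xi$, let $Y(\xi)$ be the set of persons $i$ whose parent $j$ satisfies

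$$j\in J_0,\qquad (i,j)\notin T',\qquad y_j\le\xi\le y_i.\tag{8}$$

The following lemma is the main step. The persons of $Y(\xi)$ can be paired with their parents in only a few ways consistent with the prices. A small change of the signature permits many more pairings, each of which corresponds to an equally likely cost matrix.

**Lemma 7:** For every $s>4k$, we have $\Pr\{|Y(\xi)|=s\}\le n^{20k}2^{-s}$.

**Proof:** We may assume $s\le n$. Put $\delta=y-y'$. Tightness and feasibility give

$$\delta_i\le\delta_j\ \text{ on }T',\qquad \delta_i\ge\delta_j\ \text{ on }T.\tag{9}$$

Almost surely no edge outside $T'$ is tight for $y'$, so the second inequality is strict on $T\setminus T'$.

*(1) Few parent edges cross any level.* Fix $\alpha$, and suppose $p$ persons and $q$ objects have $\delta>\alpha$. When $T'$ is rooted at $o$, all but $k$ persons have a child, and these children are distinct. By Eq. (9), $p\le q+k$. In $T$, all but $k$ objects have a child. So at least $q-k$ of the $p$ persons have a parent with $\delta>\alpha$. Consequently,

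$$\text{at most }2k\text{ persons }i\text{ have a parent }j\text{ in }T\text{ with }\delta_i>\alpha\ge\delta_j.\tag{10}$$

*(2) Changing the tree.* Write $Y(\xi)=\{i_1,\ldots,i_s\}$, with distinct parents $j_1,\ldots,j_s$. Order them so that $\delta_{j_1}\ge\cdots\ge\delta_{j_s}$, breaking ties by the index of the object. For $a\le b$ we have

$$\delta_{i_a}>\delta_{j_b},\qquad y_{i_a}-y_{j_b}\ge0.\tag{11}$$

In particular, $(i_a,j_b)\notin T'$ by Eq. (9).

Let $D=4k$. Delete all $s$ edges $(i_a,j_a)$. Each component is now rooted at $o$ or at a person without a parent. For $b=D+1,\ldots,s$ in turn, choose a parentless person $i_a$ with $a\le b$, other than the root of the component of $j_b$, and make it the child of $j_b$. At each step there are $D+1$ parentless persons with $a\le b$, and at most one is excluded. We obtain at least $D^{s-D}$ different rooted forests, each with $D$ parentless persons.

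Complete each forest to a spanning tree $\tilde T$ by restoring $D$ of the deleted edges, according to a fixed rule. This is possible because the forest together with all the deleted edges is connected.

*(3) Changing the costs.* Write $c_{ij}=y_i-y_j+\sigma_{ij}$, so that $\sigma\ge0$ and $\sigma=0$ on $T$. Pair the edges of $T\setminus\tilde T$ with those of $\tilde T\setminus T$, by a rule depending only on the two trees. Exchange the values of $\sigma$ within each pair to obtain $\tilde\sigma$, and put

$$\tilde c_{ij}=y_i-y_j+\tilde\sigma_{ij}.$$

Then $\tilde T$ is a basis for $\tilde c$, with prices $y$. The costs on $T'$ are unchanged. A cost decreases only on $\tilde T\setminus T$, where it becomes $y_i-y_j$. By Eq. (11), this value is nonnegative and exceeds $y'_i-y'_j$. Hence $\tilde c\ge0$, and $T'$ is a basis for $\tilde c$, with prices $y'$.

For a fixed tree, the linear map from the costs to the prices (with $y_o=0$) and the nontree values of $\sigma$ is triangular, with determinant $\pm1$. For fixed $T$ and $\tilde T$, the map $c\mapsto\tilde c$ therefore preserves volume. It also preserves $\sum c_{ij}$, and hence the probability density $\exp(-\sum c_{ij})$. Only finitely many such maps occur, so almost surely Lemma 6(b) applies to every $\tilde c$.

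*(4) Recovering the original costs.* Record the objects $j_1,\ldots,j_D$, the $D$ parentless persons, and the $D$ restored edges. There are at most $n^{4D}$ records. The record and $d$ determine the object signature of $\tilde T$. By Lemma 6(b), the record and $\tilde c$ then determine $T'$, $\tilde T$, $y'$, $y$, and the rooted forest.

Persons outside $Y(\xi)$ have kept their parents. Thus $Y(\xi)$ consists of the parentless persons and those whose parent in the new forest satisfies Eq. (8). The parents of the latter, together with the record, give the ordered list $j_1,\ldots,j_s$.

It remains to specify the original child of each $j_b$. Given the children of $j_1,\ldots,j_{b-1}$, it is one of the remaining persons of $Y(\xi)$ with $\delta_i>\delta_{j_b}$. The original parents of all these candidates have $\delta\le\delta_{j_b}$. By Eq. (10), there are at most $2k$ candidates. A word in $\{1,\ldots,2k\}^s$ therefore determines $T$, and then $c$.

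The set of pairs consisting of a cost matrix with $|Y(\xi)|=s$ and one of its rooted forests has total measure at least $D^{s-D}\Pr\{|Y(\xi)|=s\}$. The pairs with a given record and word are mapped one-to-one, preserving measure, into a probability space. Hence

$$D^{s-D}\Pr\{|Y(\xi)|=s\}\le n^{4D}(2k)^s.$$

Since $D=4k<n$, the result follows. **Q.E.D.**

**Proposition 2:** For independent exponential costs, the following holds with probability $1-O(1/n)$, simultaneously for all $k\ge1$. If $T'$ is a basis whose person signature has order $k$, and $N$ is an assignment satisfying CS with $\operatorname{def}(N)\le k$, then

$$|N\setminus T'|=O(k\log^3n).$$

**Proof:** We may assume $k<n$. Fix signatures $d',d$ of order $k+1$ and an object $o$. Let $X$ be the set of persons whose parent edge in $T$ is not in $T'$.

Adding a constant to a row of the cost matrix does not change its bases. So $X$ depends only on the matrix obtained by subtracting each row minimum. The row minima are independent of that matrix and of each other, and each is at least $1/n$ with probability $1/e$. Given that matrix, Hoeffding's inequality shows that at least $|X|/4$ persons of $X$ have row minimum at least $1/n$, except with probability $e^{-|X|/40}$.

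There are at most $n(n+1)^{4(k+1)}$ choices of $(d',d,o)$, and at most $n^2$ multiples $\xi$ of $1/n$ with $|\xi|\le4\log n$. Take a union bound over these and over $k$, using Lemma 7. For a large constant $C$, with probability $1-O(1/n)$ we have Lemma 1 and, for all these choices:

(a) $|Y(\xi)|\le Ck\log n$.

(b) Either $|X|\le Ck\log n$, or at least $|X|/4$ persons of $X$ have a parent edge of cost at least $1/n$.

Now let $N$ and $T'$ be as in the statement, and let $o$ be an object assigned under $N$. On the nodes of $N$, consider all forward arcs with lengths $c_{ij}$ and the backward arcs of $N$ with lengths $-c_{ij}$. By CS there is no negative cycle. Take a shortest path tree from $o$, and use the negatives of the distances as prices. The parent of each person is its object in $N$.

Attach each unassigned person as a leaf at its largest feasible price, and then each unassigned object as a leaf at its smallest feasible price. This gives a basis $T$ whose object signature has order $k+1$. The edges of $N$ are parent edges, so $|N\setminus T'|\le|X|$. Every object has a tight edge, so all object prices lie within $3\log n$ of $y_o=0$.

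Consider the persons of $X$ whose parent edge costs at least $1/n$. Discard those unassigned under $N$, those whose parent is not in $J_0$, and those whose edge is exceptional in Lemma 5. This discards $O(k)$ persons. A remaining person with parent $j$ belongs to $Y(\xi)$ for $\xi=\lceil ny_j\rceil/n$. At most $n\theta+2=O(\log^2n)$ values of $\xi$ occur. By (a) and (b), $|X|=O(k\log^3n)$. **Q.E.D.**

To interpret Proposition 2, suppose the Hungarian method has $k$ unassigned persons. The assigned edges, together with a shortest path forest from the assigned objects to the unassigned ones, are tight at the ceiling prices of [BeC89]. Every assigned person has degree two in this forest, and adding $2k-1$ edges gives a basis whose person signature has order $k$. Thus every later assignment has only $O(k\log^3n)$ edges outside the forest. This holds for every order of augmentation and every asynchronous schedule, even one chosen with full knowledge of the costs.

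It remains to allow for the restriction to $G$ and the final error $\eta$.

**Proposition 3:** For independent exponential costs, the following holds with probability $1-O(1/n)$. Let $F$ be any forest of maximum degree $O(\log^2n)$ in which at most $K$ persons have degree less than two. Suppose some $y$ satisfies $y_i-y_j\le c_{ij}+\eta$ on $G$ and $|y_i-y_j-c_{ij}|\le\eta$ on $F$. Then $F$ is $K$-accurate.

**Proof:** Fix a person signature of order $k$, and condition on its basis $T'$ and the costs on $T'$. The other costs are independent and are conditioned only by $c_{ij}\ge y'_i-y'_j$. Their reduced costs $c_{ij}+y'_j-y'_i$ thus have densities at most one. The probability that $k$ of them are at most $2n^2\eta$ is bounded by $(2n^4\eta)^k$. By a union bound, we may assume:

$(*)$ Every basis with person signature of order $k$ has fewer than $k$ nontree edges of reduced cost at most $2n^2\eta$.

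Assume also the conclusions of Lemma 1 and Proposition 2.

Root each component of $F$, and choose a child for each person of degree at least two. This gives an assignment in $F$ of deficiency at most $K$. By Lemma 5, all but $O(K)$ nodes have prices in an interval of length $\theta$. Delete the edges of $F$ at the exceptional nodes, obtaining $F_0$. The number $k$ of persons with degree less than two in $F_0$ satisfies $1\le k=O(K\log^2n)$.

Edges outside $G$ cost more than $\theta$. After changing the prices of the exceptional nodes, we therefore have $y_i-y_j\le c_{ij}+\eta$ on all edges. Change each cost by at most $\eta$ so that $y$ is feasible and $F_0$ is tight. Extend $F_0$ to a basis $T^\circ$ for the changed costs. Its person signature has order $k$, and $|T^\circ\setminus F_0|\le2k$.

Let $T'$ be the basis for the true costs with the same person signature. The flow of Lemma 6 on $T^\circ$ has mass $n$ and is optimal for the changed costs. Its true cost is thus within $2n\eta$ of the optimum. Since it is at least $1/n$ on every edge of $T^\circ$, these edges have reduced cost at most $2n^2\eta$ with respect to $T'$. By $(*)$, $|T'\setminus T^\circ|=|T^\circ\setminus T'|<k$. Hence

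$$|T'\setminus F|\le3k.$$

Finally, let $N$ have deficiency $t$ and be tight for prices feasible on $G$. By Lemma 5, deleting at most $10t$ edges leaves an assignment whose nodes have prices in an interval of length $\theta$. That assignment satisfies CS. By Proposition 2,

$$|N\setminus F|\le10t+O\big((k+t)\log^3n\big)+3k=O\big((K+t)\log^5n\big)\le L(K+t).$$

**Q.E.D.**

## 5. RUNNING TIME AND OPTIMALITY

**Proposition 4:**

(a) For independent exponential costs with mean one, the algorithm returns an optimal complete assignment with probability $1-O(1/n)$. It takes time $\log^{O(1)}n$ and work $O(n^2)$. The work after the extraction of $G$ is $n\log^{O(1)}n$.

(b) Suppose the costs are independent with a fixed distribution on $[0,\infty]$ that has, near zero, a density $a+O(x)$ for a known $a>0$. Then an optimal complete assignment can be found within the same bounds, with probability $1-O(n^{-1/2}\log^3n)$.

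**Proof:** (a) The graph $G$ is extracted by prefix sums in time $O(\log n)$ and work $O(n^2)$. Fix costs for which the conclusions of Lemma 1 and Proposition 3 hold.

The empty forest is $n$-accurate. By Propositions 1(c) and 3, each successful stage produces a $K^+$-accurate forest. While $K>\log^3n$, Proposition 1(b) gives $K^+\le K/2$, so there are $O(\log n)$ stages. Each adds one assignment to $E$, so the degrees in $E$ remain $O(\log^2n)$. Thus, with probability $1-O(n^{-2})$ over the marks, all stages succeed and are fast.

In the last stage, $K\le\log^3n$. Proposition 1(a) gives $\operatorname{def}(S)=O(1/\log n)$, so $S$ is complete.

Let $S^*$ be the optimal complete assignment. By Lemma 5 with $t=0$, its optimal prices lie in an interval of length $\theta$. Hence $S^*\subset G$. Using $\lambda$-CS for the final pair $(S,y)$,

$$c(S)\le\sum_iy_i-\sum_jy_j\le c(S^*)+2\lambda n<c(S^*)+n^{-3}.$$

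By Lemma 1(c), $S=S^*$.

(b) Multiply the costs by $a$, so that the density is $1+O(x)$. Put $c'_{ij}=c_{ij}$ if $c_{ij}\le\theta$. Otherwise, let $c'_{ij}$ be $\theta$ plus an independent exponential variable, generated when first needed.

The likelihood ratio of $c'_{ij}$ with respect to the exponential distribution is $1+O(\theta)$ on $[0,\theta]$ and $1+O(\theta^2)$ beyond $\theta$. Its chi-square divergence is therefore $O(\theta^3)$. The divergence of the whole matrix is $(1+O(\theta^3))^{n^2}-1=O(n^{-1}\log^6n)$, so its total variation distance from an exponential matrix is $O(n^{-1/2}\log^3n)$.

Run the algorithm on $c'$. With the stated probability it returns the optimal assignment for $c'$, and the corresponding optimal prices lie in an interval of length $\theta$. These prices are feasible for $c$ as well. On the returned assignment we have $c'_{ij}\le\theta$, and hence $c_{ij}=c'_{ij}$. The assignment therefore satisfies CS for $c$ and is optimal. **Q.E.D.**

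Part (b) includes uniform costs on $[0,1]$. It also includes the corresponding problems in which each pair is allowed independently with a fixed positive probability.
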